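# ESTIMATION OF THE SCALE PARAMETER IN THE REPLICATED LINEAR MODEL WITH MANY PARAMETERS IN THE PRESENCE OF ASYMMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimation of the error scale is studied in the linear model with $p$ parameters and $p$ linearly independent design rows, each repeated $m$ times.

Fix $0<\alpha<\frac12$ and let $d=\Phi^{-1}(1-\frac\alpha2)$. The errors are independent and identically distributed. They have the $N(0,\sigma^2)$ density on $(-d\sigma,d\sigma)$ and are arbitrary elsewhere. Let $r(m,p)$ be the minimax error, at confidence level $\frac34$, in estimating $\sigma\in[1,2]$, and put
$$K=\min\Big\{m,\ \max\big(1,\sqrt{(\log p)/m}\,\big)\Big\}.$$
We prove that
$$\exp(-CmK\log 2K)\le r(m,p)\le \exp(-cmK\log 2K).$$
The lower bound holds for all $m\ge2$ and $p\ge1$. The upper bound holds when $m$ and $(\log p)/m$ exceed a constant. All constants depend only on $\alpha$.

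In particular, no fixed number of replicates identifies $\sigma$. For large $m$, the error that remains as $p\to\infty$ is $\exp(-m^2\log m)$, up to constant factors in the exponent. An error that decreases as a power of $p$ is attainable if and only if $m$ is at least of order $\log p$.

## 1. INTRODUCTION

Collins (1976) showed that a location parameter can be estimated at the usual rate when the error distribution is normal in its centre and unknown in its tails. Sheahan (1979) carried this theory over to the linear model. His design has $p$ linearly independent rows, each of them repeated, and he estimates the scale $\sigma$ either in advance or jointly with the regression vector. He keeps $p$ fixed and lets the number of repetitions grow. The theory was continued by Collins, Sheahan and Zheng (1986), Sheahan (1988) and Lind, Mehra and Sheahan (1992).

The scale is common to all the rows, so adding rows should also add information about it. We ask how many repetitions of each row are needed to estimate $\sigma$ when the number of rows is large. With $m$ repetitions of each row, a linear change of parameters turns the model into

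$$X_{ij}=\theta_i+\varepsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,m.\tag{1.1}$$

For normal errors this is the example of Neyman and Scott (1948), where $m=2$ gives an error of order $p^{-1/2}$. For errors with only a normal centre, the question appears not to have been considered.

As $p\to\infty$, the data reveal the distribution of the differences

$$(\varepsilon_{i2}-\varepsilon_{i1},\dots,\varepsilon_{im}-\varepsilon_{i1}).\tag{1.2}$$

For $m\ge3$ this determines the error distribution up to translation, provided that its characteristic function has no zeros (Kotlarski (1967)). Evdokimov and White (2012) weakened that condition, but some condition is needed. For every $m$ there are densities, not translates of one another, that give (1.2) the same distribution; see Chazan and Weiss (1970), Yellott and Iverson (1992) and Jaming and Kolountzakis (2003). The basic examples multiply a band-limited envelope by a rapidly oscillating periodic factor and then change the phase of that factor.

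These results do not decide our question. Arbitrary tails allow the characteristic function to vanish on intervals. On the other hand, a band-limited density is entire, and so it cannot have a normal centre. One might expect an exactly normal piece carrying most of the probability to be recognizable from (1.2).

It is not. In Section 4 we construct, for every $m$, two distributions with exactly normal centres and different scales for which the laws of (1.2) coincide. The construction borrows the change of phase from the examples above and combines it with a solution of a band-limited interpolation problem.

In Section 5 we show that the normal centre nevertheless confines the ambiguity very tightly. The two arguments match. For $m$ and $(\log p)/m$ larger than a constant, the minimax error $r(m,p)$ over $1\le\sigma\le2$ satisfies

$$\log\frac1{r(m,p)}\asymp\begin{cases}\sqrt{m\log p}\ \log\dfrac{\log p}{m},&\log p\le m^3,\\[2mm] m^2\log m,&\log p\ge m^3.\end{cases}\tag{1.3}$$

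Section 2 contains the analytic tools. The estimator and the main theorem are stated in Section 3. Section 6 completes the proof and derives its consequences.

## 2. BASIC RESULTS FROM FOURIER ANALYSIS

The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. We write $\hat\mu(\omega)=\int e^{i\omega x}\mu(dx)$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. Let $B_w$ be the space of $f\in L^2(\mathbb R)$ with $\hat f=0$ outside $[-w,w]$. Its members are entire, and the transform of $f(\cdot+iy)$ is $e^{\omega y}\hat f(\omega)$.

We recall three known results. In the first two, $h=\pi/\Omega$.

**(2.1)** (Sampling theorem.) If $f\in B_{\Omega/2}$, then $2h\sum_{l\in\mathbb Z}|f(v+2hl)|^2=\|f\|^2$ for every real $v$.

**(2.2)** (Poisson summation.) If $H$ is continuous and integrable and $\hat H$ has compact support, then for every real $v$
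$$2h\sum_{l\in\mathbb Z}H(v+2hl)=\sum_{q\in\mathbb Z}\hat H(q\Omega)e^{-iq\Omega v}.$$

**(2.3)** (Nazarov (1993).) Let $A(\omega)$ be a linear combination of $n$ exponentials $e^{-i\omega x_j}$ with real $x_j$. If $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|A|\le (C|I|/|E|)^{n-1}\sup_E|A|,$$
where $C$ is an absolute constant.

We shall also work on a circle $\mathbb R/P\mathbb Z$, whose frequencies form the grid $\Gamma=\lambda\mathbb Z$ with $\lambda=2\pi/P$. The next lemma is a simple form of a construction going back to Ingham (1950).

**(2.4) LEMMA:** *Let $\Xi$ be a finite set of reals that contains $0$ and whose points are at least $R$ apart. Suppose $T=12/R<P/2$. There is a continuous complex-valued function $\kappa$, vanishing outside $[-T,T]$, such that $\hat\kappa(0)=1$, $\int|\kappa|\le2$, and*
$$|\hat\kappa(\omega)|\le\min\big\{2,\ 2T\operatorname{dist}(\omega,\Xi\setminus\{0\}),\ (R/\omega)^2\big\},\qquad \frac1P\sum_{\omega\in\Gamma}|\hat\kappa(\omega)|\le R.$$

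*Proof:* Let $\beta$ be the triangular density on $[-6/R,6/R]$, so that $0\le\hat\beta(\omega)\le R^2/(9\omega^2)$. The matrix $(\hat\beta(\xi'-\xi))_{\xi',\xi\in\Xi}$ has unit diagonal, and its off-diagonal column sums are at most $\pi^2/27<\frac12$. Hence there are coefficients with $\sum|a_\xi|\le2$ such that $\sum_\xi a_\xi\hat\beta(\xi'-\xi)$ equals $1$ at $\xi'=0$ and vanishes at the other points of $\Xi$. Define $\kappa$ by
$$\hat\kappa(\omega)=\hat\beta(\omega)\sum_\xi a_\xi\hat\beta(\omega-\xi).$$
Then $\kappa$ has the stated support and $\int|\kappa|\le2$, so $|\hat\kappa'|\le2T$. Also $|\hat\kappa|\le2\hat\beta$ and $P^{-1}\sum_\Gamma\hat\beta=\beta(0)=R/6$. These facts give all the bounds. □

**(2.5) LEMMA:** *For $\kappa$ as above and an integer $N\ge1$, there is a function $\Lambda$ with $|\hat\Lambda|\le(12|\hat\kappa|)^N$ that has the following property. If a finite signed measure $\mu$ on the circle has a smooth density $f$ on an open arc containing $[x-2NT,x+2NT]$, then*
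$$\Big|f(x)-\frac1P\sum_{\omega\in\Gamma}\hat\Lambda(\omega)\hat\mu(\omega)e^{-i\omega x}\Big|\le(24T)^N\sup|f^{(N)}|.$$

*Proof:* Let $\delta_0$ be the unit mass at $0$, and interpret products as convolutions. In the identity
$$\delta_0=\sum_{j=0}^{2N}\binom{2N}{j}\kappa^{j}(\delta_0-\kappa)^{2N-j},$$
let $\Lambda$ be the sum of the terms with $j\ge N$. Every factor has total variation at most $3$, and the binomial coefficients sum to $4^N$. This gives the bound on $\hat\Lambda$.

The series in the statement equals $(\Lambda*\mu)(x)=(\Lambda*f)(x)$. Each term with $j<N$ contains $N$ factors $\delta_0-\kappa$. Since $\int\kappa=1$, we have $|(\delta_0-\kappa)*g|\le2T\sup|g'|$ for smooth $g$. Apply this inequality $N$ times, and bound the remaining $N$ factors by $3^N$. □

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\phi=\phi_1$. Fourier inversion gives

$$\sup|\phi_\sigma^{(N)}|\le\tfrac12N^{N/2}\qquad(\sigma\ge1).\tag{2.6}$$

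## 3. MODEL AND ESTIMATOR

Fix $0<\alpha<\frac12$ and set $d=\Phi^{-1}(1-\frac\alpha2)$. Let $F_\sigma$ be the class of distributions whose restriction to $(-d\sigma,d\sigma)$ has density $\phi_\sigma$. In (1.1), the errors are independent with common distribution $G\in F_\sigma$.

**(3.1) DEFINITION:** *The minimax error $r(m,p)$ is the infimum of the numbers $r$ for which some estimator $\hat\sigma$, possibly randomized, satisfies*
$$\Pr\{|\hat\sigma-\sigma|>r\}\le\tfrac14$$
*for all $\theta\in\mathbb R^p$, $\sigma\in[1,2]$ and $G\in F_\sigma$.*

Given $\lambda$, let $F^\circ_\sigma$ be the class of distributions on the circle $\mathbb R/P\mathbb Z$ that have density $\phi_\sigma$ on the arc $(-d\sigma,d\sigma)$. Let $\mathcal T$ be the set of vectors $\boldsymbol\omega=(\omega_1,\dots,\omega_m)$ with entries in $\Gamma\cap[-m^3,m^3]$ and with sum zero. Write
$$G[\boldsymbol\omega]=\prod_{j=1}^m\hat G(\omega_j),\qquad U(\boldsymbol\omega)=\frac1p\sum_{l=1}^p\exp\Big(i\sum_{j=1}^m\omega_jX_{lj}\Big).$$
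For $\boldsymbol\omega\in\mathcal T$, the statistic $U(\boldsymbol\omega)$ does not involve $\theta$ and has mean $G[\boldsymbol\omega]$.

**(3.2) DEFINITION:** *Draw $\lambda$ uniformly from $[1/p,2/p]$, independently of the data. Call $\sigma'\in[1,2]$ acceptable if some $G'\in F^\circ_{\sigma'}$ satisfies*
$$|G'[\boldsymbol\omega]-U(\boldsymbol\omega)|\le\tfrac12p^{-1/4}\quad\text{for all }\boldsymbol\omega\in\mathcal T.$$
*Let $\hat\sigma$ be the infimum of the acceptable values, or $1$ if there are none.*

Using a grid of frequencies amounts to wrapping the errors around a circle. The random choice of $\lambda$ prevents much of the tail mass from being wrapped onto the centre.

**(3.3) THEOREM:** *Let $K=\min\{m,\max(1,\sqrt{(\log p)/m})\}$.*

a) *For all $m\ge2$ and $p\ge1$, we have $r(m,p)\ge\exp(-CmK\log2K)$.*

b) *There is a constant $C_0=C_0(\alpha)$ such that, if $m\ge C_0$ and $\log p\ge C_0m$, the estimator (3.2) satisfies*
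$$\Pr\{|\hat\sigma-\sigma|>\exp(-cmK\log2K)\}\le Cp^{-1/2}\le\tfrac14$$
*for all $\theta$, $\sigma\in[1,2]$ and $G\in F_\sigma$.*

## 4. ERROR DISTRIBUTIONS THAT THE REPLICATES DO NOT SEPARATE

**(4.1) THEOREM:** *Let $m\ge2$ and $1\le K\le m$. There are a number $\delta$ with $\exp(-CmK\log2K)\le\delta\le1$ and probability densities $g_0,g_1$ such that:*

a) *$g_0=\phi$ and $g_1=\phi_{1+\delta}$ on $[-2d,2d]$;*

b) *the corresponding densities $D_0,D_1$ of (1.2) satisfy $\int|D_0-D_1|\le\frac1{10}e^{-mK^2}$;*

c) *$D_0=D_1$ if $K=m$.*

*Proof:* Let $M$ be a large constant, depending only on $\alpha$, and put
$$\Omega=MmK,\quad h=\pi/\Omega,\quad w=\Omega/(2K),\quad J=\lceil2d/h\rceil+2,\quad n=2J+1.$$
For large $M$, since $K\le m$,

$$d\Omega\le n\le2d\Omega,\qquad w^2\ge Mn/(8d).\tag{4.2}$$

For $u\in[0,2h)$ consider the nodes $x_j=u+jh$, $|j|\le J$. They lie in $[-3d,3d]$ and include every point of $u+h\mathbb Z$ in $[-2d,2d]$. Set
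$$y_j=\sqrt{\phi(x_j)}\ \ (j\text{ even}),\qquad y_j=\sqrt{\phi_{1+\delta}(x_j)}\ \ (j\text{ odd}).$$
Let $f_0=\sqrt\phi$, and let $\Pi$ be the orthogonal projection onto $B_w$.

*Step I:* We construct $S_u\in B_w$ such that

$$S_u(x_j)=y_j\ \ (|j|\le J),\qquad\|S_u\|=1,\qquad\|S_u-f_0\|\le4e^{-n/2}.\tag{4.3}$$

The constants in this step do not depend on $M$.

We first lower the norm of $f_0$ without changing its values at the nodes. Put
$$b(x)=e^{-n}\prod_j\sin^2\frac{x-x_j}{\sqrt n},\qquad f_1=f_0(1-b).$$
On $[\sqrt n,\sqrt n+1]$, each squared sine exceeds $e^{-2}$ and $\phi$ exceeds $e^{-n}$. Hence
$$\|f_1\|^2\le1-\int\phi b\le1-e^{-4n},\qquad\|f_1-f_0\|\le e^{-n}.$$
The function $\hat f_0$ is a multiple of $e^{-\omega^2}$. The trigonometric polynomial $b$ has frequencies in $[-2\sqrt n,2\sqrt n]$, and the moduli of its coefficients sum to at most $1$. By (4.2) we may assume $w\ge4\sqrt n$, and then

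$$|\hat f_1(\omega)|\le Ce^{-\omega^2/4}\qquad(|\omega|\ge w).\tag{4.4}$$

Let $f_2$ be the element of $B_w$ of least norm that takes the values $e_j=y_j-\Pi f_1(x_j)$ at the nodes. By Hilbert space duality, $\|f_2\|$ is the supremum of $|\sum a_je_j|$ over all $A(\omega)=\sum a_je^{-i\omega x_j}$ with $(2\pi)^{-1}\int_{-w}^w|A|^2=1$.

Such an $A$ satisfies $|A|^2\le2\pi/w$ on at least half of $[-w,w]$. So (2.3) gives
$$\sup_{|\omega|\le t}|A(\omega)|\le(Ct/w)^n\qquad(t\ge w).$$
The exponentials $e^{-i\omega x_j}$ are orthogonal on $[-\Omega,\Omega]$, so taking $t=\Omega$ shows that $|a_j|\le(CK)^n$. Also $|y_j-f_1(x_j)|\le C\delta$. Using (4.4) for $f_1-\Pi f_1$, we obtain
$$\|f_2\|\le(CK)^n\delta+C^n\int_w^\infty(\omega/w)^ne^{-\omega^2/4}\,d\omega\le(CK)^n\delta+C^ne^{-w^2/8},$$
because $(\omega/w)^n\le e^{n\omega^2/(2w^2)}\le e^{\omega^2/8}$.

Take $\delta=(C_1K)^{-n}$ with $C_1$ large, and take $M$ large. By (4.2), $\delta$ has the size stated in the theorem and $\|f_2\|\le\frac12e^{-4n}$. Thus $S=\Pi f_1+f_2$ has the values $y_j$ at the nodes, with $\|S\|\le1$ and $\|S-f_0\|\le2e^{-n}$.

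Finally, fix a unit vector $V\in B_w$ that vanishes at $jh$ for $|j|\le J$. Put $S_u=S+tV(\cdot-u)$, where $t$ is the real root of least modulus of the quadratic equation $\|S_u\|^2=1$. In case of a tie, take the nonnegative root. Then $t^2\le1-\|S\|^2\le4e^{-n}$, and (4.3) follows. Every part of this construction is measurable in $u$.

*Step II:* We define the densities. Extend $S_u$ to all real $u$ with period $2h$, and put
$$Q_u(z)=S_u(z)\overline{S_u(\bar z)},\qquad g_0(x)=Q_x(x),\qquad g_1(x)=Q_{x+h}(x).$$
Both $g_0$ and $g_1$ are nonnegative. A point $x\in[-2d,2d]$ is an even node for $u\equiv x$ and an odd node for $u\equiv x+h$. This proves a).

Since $w\le\Omega/2$, (2.1) gives, for real $a$ and $y$,

$$\int|S_{x+a}(x+iy)|^2dx=\frac1{2h}\int_0^{2h}\|S_u(\cdot+iy)\|^2du.\tag{4.5}$$

With $y=0$, this shows that $g_0$ and $g_1$ have integral $1$.

From now on take $y=n/(2w)$, which lies in $[dK,2dK]$. By (4.3),
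$$\|S_u(\cdot\pm iy)\|\le\|f_0(\cdot\pm iy)\|+e^{wy}\|S_u-\Pi f_0\|\le e^{y^2/4}+4.$$
With $B=25e^{2d^2K^2}$, the Schwarz inequality and (4.5) now give

$$\int|Q_u(x\pm iy)|\,dx\le B,\qquad\int|Q_{x+a}(x\pm iy)|\,dx\le B.\tag{4.6}$$

*Step III:* We compare $D_0$ and $D_1$. For $z=(z_2,\dots,z_m)\in\mathbb R^{m-1}$ and $z_1=0$, put
$$H_{z,v}(t)=\prod_{j=1}^mQ_{z_j+v}(z_j+t).$$
This function has period $2h$ in $v$ and is integrable in $t$. Its transform in $t$ is continuous and vanishes for $|\omega|\ge2mw=m\Omega/K$. For $k=0,1$, (2.2) yields
$$D_k(z)=\int H_{z,t+kh}(t)\,dt=\frac1{2h}\int_0^{2h}\sum_q(-1)^{qk}\hat H_{z,v}(q\Omega)e^{-iq\Omega v}\,dv.$$
If $K=m$, only the term $q=0$ is present. This proves c).

In general,
$$|\hat H_{z,v}(q\Omega)|\le e^{-|q|\Omega y}\int|H_{z,v}(t\pm iy)|\,dt,$$
where the sign is that of $q$. Integrate first in $z_2,\dots,z_m$ and then in $t$, using (4.6). This gives
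$$\int|D_0-D_1|\le2B^m\sum_{q\text{ odd}}e^{-|q|\Omega y}\le8B^me^{-dMmK^2}.$$
For large $M$ this proves b). □

*Proof of (3.3a):* Apply (4.1) with the value of $K$ in (3.3). Then $g_0\in F_1$ and $g_1\in F_{1+\delta}$. Either $K=m$ or $mK^2\ge\log p$. In both cases, the two joint laws of the $p$ difference vectors are within $\frac1{20}$ in total variation.

Let the $\theta_i$ be independent and uniform on $[-t,t]$. As $t\to\infty$, the law of $X_{i1}$ together with the differences in row $i$ approaches, in total variation, the product of this uniform law and the law of the differences. For large $t$, the two laws of the whole sample are therefore within $\frac1{10}$.

An estimator satisfying (3.1) with $r<\delta/2$ would test between these laws with both error probabilities at most $\frac14$. That requires a total variation distance of at least $\frac12$. Hence $r(m,p)\ge\delta/2$. □

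## 5. SOLUTION OF THE DETERMINISTIC PROBLEM

We now show that approximate agreement of the products $G[\boldsymbol\omega]$ forces agreement of the scales. All distributions in this section are on the circle, and all frequencies belong to $\Gamma$.

**(5.1) THEOREM:** *There are constants $K_0,\lambda_0>0$, depending only on $\alpha$, with the following property. Let $K_0\le K\le m$ and $\lambda\le\lambda_0$. Let $G\in F^\circ_\sigma$ and $G'\in F^\circ_{\sigma'}$, where $\sigma,\sigma'\in[1,2]$. If*
$$|G[\boldsymbol\omega]-G'[\boldsymbol\omega]|\le e^{-mK^2}\quad\text{for all }\boldsymbol\omega\in\mathcal T,$$
*then $|\sigma-\sigma'|\le\exp(-cmK\log K)$.*

The hypotheses of (5.1) are in force throughout the section. As in the uniqueness results for (1.2), the phase of $\hat G$ is carried along sums of frequencies at which $\hat G$ is not too small. The main task is to show that the normal centre makes these sums reach far.

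**(5.2) DEFINITION:** *The cost of a frequency is*
$$\gamma(\omega)=1+K^{-2}\log\frac1{|\hat G(\omega)|}\quad\text{if }|\omega|\le m^3,$$
*and is infinite otherwise. The length $\ell(\omega)$ is the least total cost of a representation $\omega=\omega_1+\dots+\omega_j$, with $\ell(0)=0$. The reach $\rho(k)$ is the largest $r\in\Gamma$ such that $\ell(\omega)\le k$ whenever $|\omega|\le r$.*

Length is symmetric and subadditive, and $\rho(k)$ is finite. In a fixed neighbourhood of zero,
$$\operatorname{Re}\hat G(\omega)\ge(1-\alpha)\cos(2d\omega)-\alpha\ge\tfrac12(1-2\alpha).$$
So $\gamma\le2$ there if $K_0$ is large. For small $\lambda_0$ it follows that

$$\rho(k)\ge ck\qquad(k\ge2).\tag{5.3}$$

The first lemma says that, if the reach grows slowly, then $\hat G$ is concentrated near a well separated set.

**(5.4) LEMMA:** *Let $0<R\le\rho(k)$ and $R'\ge\rho(3k)$, and put $w=10R'/k$. There is a finite set $\Xi\ni0$, with points more than $R$ apart, such that $s(\omega)=\min\{R,\operatorname{dist}(\omega,\Xi)\}$ satisfies*
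$$s(\omega)^j|\hat G(\omega)|\le\big(w\max(1,j/K^2)\big)^j\qquad(j\ge1,\ |\omega|\le m^3).$$

*Proof:* We first show that $\ell(\eta)\ge k\eta/R'$ for $0<\eta\le R$. This is clear if $\ell(\eta)>k$, since $R\le R'$. Otherwise put $q=\lfloor2k/\ell(\eta)\rfloor\ge k/\ell(\eta)$. Every frequency in $[0,q\eta]$ is a sum of at most $q$ copies of $\eta$ and a remainder in $[0,\rho(k)]$. Its length is therefore at most $3k$. So $q\eta\le R'$, which proves the claim. Consequently

$$\gamma(\omega)+\gamma(\omega')\ge10|\omega-\omega'|/w\quad\text{whenever }|\omega-\omega'|\le R.\tag{5.5}$$

Let $Z=\{0\}\cup\{\omega:\gamma(\omega)\le R/w\}$. By (5.5), two points of $Z$ within distance $R$ are within distance $R/5$. Being within distance $R$ is thus an equivalence relation on $Z$. Form $\Xi$ by choosing a point of least cost from each class, with $0$ chosen from its own class.

We have $\gamma(\omega)\ge s(\omega)/w$ for every $\omega$. For $\omega\in Z$, this follows by applying (5.5) to $\omega$ and its representative. For $\omega\notin Z$, it follows from $s\le R$. Hence
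$$|\hat G(\omega)|\le\min\{1,\ e^{K^2(1-s(\omega)/w)}\}\qquad(|\omega|\le m^3).$$
Put $s_0=w\max(1,j/K^2)$. The function $s^je^{K^2(1-s/w)}$ decreases for $s\ge s_0$ and is at most $s_0^j$ at $s_0$. For $s\le s_0$ we use $|\hat G|\le1$. □

Let $\kappa$ be the function given by (2.4) for this set $\Xi$. If $|\omega|>R/2$, then either $s(\omega)=\operatorname{dist}(\omega,\Xi\setminus\{0\})$ or $s(\omega)\ge R/2$. In both cases $|\hat\kappa(\omega)|\le24s(\omega)/R$. Therefore

$$|\hat\kappa(\omega)|^j|\hat G(\omega)|\le\Big(\frac{24w}R\max(1,j/K^2)\Big)^j\qquad(R/2<|\omega|\le m^3).\tag{5.6}$$

The next lemma uses the size of the high derivatives of the normal density to limit this concentration.

**(5.7) LEMMA:** *There is a constant $k_0$ such that $\rho(k)\ge ck\min(k,K)$ for $k_0\le k\le m$.*

*Proof:* Write $\pi(k)=k\min(k,K)$.

*Step I:* We show that, if $k_0\le k\le m$ and $\rho(3k)\le9\rho(k)$, then $\rho(k)\ge c_1\pi(k)$.

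Put $R=\rho(k)$. We may assume $R\le m^2$, since otherwise there is nothing to prove. Apply (5.4) with $R'=9R$, so that $w=90R/k$. By (5.3), $w\ge c$, and $R$ is large if $k_0$ is large. Let $\kappa$ and $T=12/R$ be as in (2.4). Let $n$ be the largest even integer not exceeding $\min(K^2-2,\,dR/100)$.

Consider the central difference of order $n$ and step $T$ of $\phi_\sigma$ at $0$. Its modulus is
$$\frac1{2\pi}\int_{\mathbb R}\big(2\sin(tT/2)\big)^ne^{-\sigma^2t^2/2}\,dt\ge(c\sqrt n/R)^n.$$
Here the integrand is nonnegative, and the bound comes from $\sqrt n\le t\le\sqrt n+1$.

Apply (2.5) to $G$, with $N=2n$, at each point entering this difference. This is permitted because $nT/2+2NT<d$. By (2.6), the total error is at most $(Cn/R^2)^n$. Since $\sqrt n/R$ is small, this is less than half of the lower bound just found. Thus

$$(c\sqrt n/R)^n\le\frac1P\sum_{\omega\in\Gamma}|\sin(\omega T/2)|^n|\hat\kappa(\omega)|^{2n}|\hat G(\omega)|.\tag{5.8}$$

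For $|\omega|\le R/2$ we have $s(\omega)=|\omega|$. Lemma (5.4), with $j=n$ and $j=n+2$, gives
$$|\omega|^n|\hat G(\omega)|\le w^n\min(1,w^2/\omega^2).$$
These frequencies contribute at most $(Cw/R)^nw$ to (5.8).

For $|\omega|>R/2$ we have $|\hat\kappa|^{n+1}|\hat G|\le(Cw/R)^{n+1}$. Up to $m^3$ this is (5.6). Beyond $m^3$ it follows from $|\hat\kappa|\le(R/m^3)^2\le m^{-2}\le w/R$. Since $P^{-1}\sum|\hat\kappa|^{n-1}\le2^nR$, these frequencies also contribute at most $(Cw/R)^nw$.

It follows that $(c\sqrt n)^n\le w^{n+1}$, and so
$$90R/k=w\ge c\sqrt n\ge c\min(K,\sqrt R).$$
This gives $R\ge c_1\min(kK,k^2)$.

*Step II:* By (5.3), we can choose a constant $c_2\le c_1/9$ with $\rho(k_0)\ge c_2\pi(k_0)$. Suppose $k_0\le k\le m$ and $\rho(k)\ge c_2\pi(k)$. Either $\rho(3k)>9\rho(k)$, or Step I gives $\rho(3k)\ge\rho(k)\ge c_1\pi(k)$. In both cases
$$\rho(3k)\ge9c_2\pi(k)\ge c_2\pi(3k).$$
Induction proves the bound at $k_0,3k_0,9k_0,\dots$, and monotonicity extends it to the values in between. □

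For the rest of the section put $L=mK^2$ and $k=\lfloor m/40\rfloor$. The next proof includes a local form of the stability argument of Hyers (1941).

**(5.9) LEMMA:** *For $|\omega|\le m^3$ we have $\big||\hat G'(\omega)|-|\hat G(\omega)|\big|\le e^{-L/2}$. Further, there is a real number $a$ such that*
$$|\hat G'(\omega)-e^{ia\omega}\hat G(\omega)|\le Ce^{-L/8}\qquad\text{for }|\omega|\le\min\{\rho(3k),m^3\}.$$

*Proof:* The first assertion follows from the vector $(\omega,-\omega,0,\dots,0)\in\mathcal T$. In particular, if $\gamma(\omega)\le m/4$, then both transforms are nonzero at $\omega$. Let $\chi(\omega)\in\mathbb R/2\pi\mathbb Z$ then be the argument of $\hat G'(\omega)/\hat G(\omega)$.

Suppose that such frequencies $\omega_1,\dots,\omega_j$ have sum zero and total cost at most $m/2$. Then $j\le m$ and $\prod|\hat G(\omega_i)|\ge e^{-L/2}$. Appending zeros and using the hypothesis of (5.1), we find that

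$$\textstyle\sum_i\chi(\omega_i)\text{ is within }\zeta=2e^{-L/2}\text{ of }0\text{ modulo }2\pi.\tag{5.10}$$

Write $\rho(3k)=J\lambda$. For $1\le j\le J$, fix a representation of $j\lambda$ of cost at most $3k$, and let $\tau_j$ be the sum of $\chi$ over its terms. Put $\tau_0=0$. By (5.10), the defect $\tau_{i+j}-\tau_i-\tau_j$ is within $\zeta$ of $2\pi\mathbb Z$ whenever $i+j\le J$.

Choose real representatives successively so that $|\tau_{j+1}-\tau_j-\tau_1|\le\zeta$. For fixed $i$, the defect is zero at $j=0$ and changes by at most $2\zeta$ when $j$ increases by one. It therefore stays in $[-\zeta,\zeta]$.

Let $e_j=\tau_j-j\tau_J/J$ and $E=\max|e_j|$. For $j\le J/2$ we have $2|e_j|\le E+\zeta$. For $j>J/2$ we have $|e_j|\le|e_{J-j}|+\zeta$, since $e_J=0$. Hence $E\le3\zeta$. Put $a=\tau_J/(J\lambda)$.

Now let $\omega=j\lambda\ge0$ lie in the stated range. If $|\hat G(\omega)|<e^{-L/8}$, both transforms are small and the conclusion is immediate. Otherwise $\gamma(\omega)\le1+m/8\le m/4$, so (5.10) puts $\chi(\omega)$ within $\zeta$ of $\tau_j$. It is then within $4\zeta$ of $a\omega$, and the conclusion follows from the first assertion. Negative frequencies are treated by conjugation. □

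*Proof of (5.1):* Let $G''$ be $G'$ translated by $-a$, and put $\mu=G-G''$. By (5.7) there is a constant $c_3\le1$ such that $R=c_3mK\le\rho(k)$. By (5.9), $|\hat\mu(\omega)|\le Ce^{-L/8}$ for $|\omega|\le R$.

*Step I:* We show that the normal centres $I$ of $G$ and $I''$ of $G''$ overlap in an arc of length at least $\eta=1-2\alpha$.

Let $f$ be the trapezoidal function that equals $1$ on $I$ and vanishes at distance $\eta/4$ from $I$. Since $|\hat f(\omega)|\le C\min(1,\omega^{-2})$, its Fourier series gives
$$\Big|\int f\,d\mu\Big|\le Ce^{-L/8}+C/R\le\eta/4$$
for large $K_0$. Hence $G''$ gives mass at least $1-\alpha-\eta/4$ to the support of $f$. It therefore gives mass at least $3\eta/4$ to the intersection of this support with $I''$. Its density there is below $\frac12$, so the intersection has length at least $3\eta/2$. Removing the two margins of length $\eta/4$ proves the claim.

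On the overlap, after reducing $a$ modulo $P$, the measure $\mu$ has density
$$e(x)=\phi_\sigma(x)-\phi_{\sigma'}(x+a).$$

*Step II:* Put $N=\lfloor\eta R/100\rfloor$. We find a function $\kappa$ as in (2.4) such that

$$|\hat\kappa(\omega)|^{N-1}|\hat\mu(\omega)|\le(C/\sqrt K)^{N-1}\quad\text{for all }\omega\in\Gamma.\tag{5.11}$$

Since $N\le mK$, we have $2^Ne^{-L/8}\le(2e^{-K/8})^N$. So any part of $|\hat\mu|$ that is bounded by $Ce^{-L/8}$ is consistent with (5.11). Put $R'=mK^{3/2}\le m^3$ and consider two cases.

If $\rho(3k)>R'$, take $\Xi=\{0\}$. Lemma (5.9) covers $|\omega|\le R'$. For larger frequencies, $|\hat\kappa|\le(R/R')^2\le1/K$.

If $\rho(3k)\le R'$, take $\Xi$ from (5.4). Then $w\le CK^{3/2}$. Since $K\le m$ and $N\le R$,
$$\frac wR\max(1,N/K^2)\le C/\sqrt K.$$
Lemma (5.9) covers $|\omega|\le R$. For $R<|\omega|\le m^3$, use (5.6) together with $|\hat\mu|\le2|\hat G|+e^{-L/2}$. For $|\omega|>m^3$, use $|\hat\kappa|\le m^{-2}$. This proves (5.11).

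*Step III:* We have $2NT<\eta/4$. So (2.5) applies to $\mu$ at every $x$ in the middle half of an arc of length $\eta$ contained in the overlap. By (2.4), (2.6) and (5.11),
$$|e(x)|\le12^NR\,(C/\sqrt K)^{N-1}+(24T\sqrt N)^N.$$
Now $R\le CN$, $T\sqrt N\le C/\sqrt K$ and $N\ge cmK$. For large $K_0$, therefore, $|e(x)|\le\exp(-cmK\log K)$.

Both normal densities are at least $\phi(d)/2$ on the overlap, so their logarithms differ by at most $C|e(x)|$. The second difference of $\log\phi_\sigma(x)-\log\phi_{\sigma'}(x+a)$, with step $\eta/4$, equals $(\sigma'^{-2}-\sigma^{-2})\eta^2/16$. This gives the required bound on $|\sigma-\sigma'|$. □

## 6. ACCURACY OF THE ESTIMATOR AND THE NUMBER OF REPLICATES REQUIRED

*Proof of (3.3b):* Take $C_0$ large. Then $p$ is large, $m\le\log p$, and $K_1=K/2\ge K_0$. Also $e^{-mK_1^2}\ge p^{-1/4}$.

The set $\mathcal T$ has at most $(2m^3p+1)^m\le\exp(C\log^2p)$ elements. By Hoeffding's inequality, applied conditionally on $\lambda$,

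$$\max_{\boldsymbol\omega\in\mathcal T}|U(\boldsymbol\omega)-G[\boldsymbol\omega]|\le\tfrac14p^{-1/4}\tag{6.1}$$

except with probability $4\exp(C\log^2p-c\sqrt p)$.

Let $\nu$ be the $G$-measure of the points outside $(-d\sigma,d\sigma)$ that fall into this interval when reduced modulo $P$. Such a point $x$ has $|x|\ge p$, and $\lambda x$ is within $4d/p$ of $2\pi\mathbb Z$. For fixed $|x|\ge p$, the variable $\lambda x$ is uniform on an interval of length at least $1$. The last event thus has probability at most $C/p$. Hence $E\nu\le C/p$, and $\nu\le p^{-1/2}$ except with probability $Cp^{-1/2}$.

Suppose that this bound and (6.1) both hold. Reduce $G$ modulo $P$ and move the mass $\nu$ to the point $P/2$. We obtain $G_1\in F^\circ_\sigma$ with
$$|G_1[\boldsymbol\omega]-G[\boldsymbol\omega]|\le2m\nu\le\tfrac14p^{-1/4}\qquad(\boldsymbol\omega\in\mathcal T).$$
So $\sigma$ is acceptable. If $\sigma'$ is any acceptable value, with associated distribution $G'$, then
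$$|G'[\boldsymbol\omega]-G_1[\boldsymbol\omega]|\le p^{-1/4}\le e^{-mK_1^2}\qquad(\boldsymbol\omega\in\mathcal T).$$
Theorem (5.1), with $K_1$ in place of $K$, now gives $|\sigma'-\sigma|\le\exp(-cmK\log2K)$. The same bound holds for the infimum $\hat\sigma$. □

**(6.2) COROLLARY:**

a) *For fixed $m\ge2$, no sequence of estimators is consistent for $\sigma$, as $p\to\infty$, under every sequence $\theta_1,\theta_2,\dots$ and every $G\in F_\sigma$, $1\le\sigma\le2$.*

b) *For $m\ge C_0$,*
$$\exp(-Cm^2\log m)\le\lim_{p\to\infty}r(m,p)\le\exp(-cm^2\log m).$$

c) *Let $m=m(p)\ge2$ and $p\to\infty$. Then $r(m,p)\to0$ if and only if $m\to\infty$. Further, $r(m,p)=O(p^{-b})$ for some $b>0$ if and only if $\liminf m/\log p>0$.*

*Proof:* For a), apply (4.1c) with $m+1$ replicates. Under $g_k$, let $\theta_i=-\varepsilon_{i0}$, where $\varepsilon_{i0}$ is one further independent error. The observations then have the same joint law for $k=0$ and $k=1$. Consistency for every fixed sequence of parameters would imply consistency under both mixtures, by dominated convergence. This is impossible, because the scales differ.

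For b), note that $r(m,p)$ is nonincreasing in $p$ and that $K=m$ once $\log p\ge m^3$.

For the sufficiency statements in c), discard all but $m'=\min(m,\lfloor(\log p)/C_0\rfloor)$ replicates. Once $m'\ge C_0$, (3.3b) gives $r(m,p)\le e^{-cm'}$.

For necessity, (3.3a) keeps $r$ away from zero along any subsequence on which $m$ is bounded. Along a subsequence on which $K_*=\sqrt{(\log p)/m}\to\infty$, we have
$$mK\log2K\le\frac{\log2K_*}{K_*}\log p=o(\log p).$$
So (3.3a) excludes every polynomial rate. □

**(6.3) REMARK:** The bounds in (3.3) agree up to a constant factor in the exponent. We have not determined that factor, and no upper bound is claimed for $m<C_0$. The upper bound uses the prior restriction $1\le\sigma\le2$. The estimator (3.2) serves to show what accuracy is attainable, and we make no claim that it can be computed efficiently.
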